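# The dimension of the critical set for an eigenvalue inequality of Bingham type

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — Let $\Omega\subset\mathbb R^N$ be a smooth bounded domain and $K$ the set of critical points of

$$I(u)=\frac12\int_\Omega|\nabla u|^2dx+\int_\Omega|\nabla u|\,dx-\frac\lambda2\int_\Omega u^2dx$$

in $H^1_0(\Omega)$. Szulkin found $k$ pairs of nontrivial critical points when $\lambda$ lies strictly between the Dirichlet eigenvalues $\lambda_k$ and $\lambda_{k+1}$. This count is exact if $N=1$ or $k=1$. We prove that if $N\ge2$, then on every such domain, and for all $\lambda$ above a threshold depending on the domain, the *dimension* of $K$ lies between $c_Nk$ and $k-1$. Here $c_N>0$ depends only on $N$. For $N=3$ and large $\lambda$ we also compute the least positive critical value.

RÉSUMÉ. — Sur un domaine borné régulier et pour $\lambda_k<\lambda<\lambda_{k+1}$, la fonctionnelle $I$ possède exactement $k$ paires de points critiques non triviaux si $N=1$ ou $k=1$. Si $N\ge2$ et si $\lambda$ est assez grand, la dimension de son ensemble critique est comprise entre $c_Nk$ et $k-1$.

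## INTRODUCTION

This paper is concerned with the size of the solution set of a variational inequality. Let $\Omega\subset\mathbb R^N$ be a bounded domain with smooth boundary, and let $\lambda_1<\lambda_2\le\dots$ be the eigenvalues of $-\Delta$ in $H^1_0=H^1_0(\Omega)$. A function $u\in H^1_0$ is a critical point of $I$, in the sense of Szulkin [13], if

$$\int_\Omega\nabla u\cdot\nabla(v-u)+\int_\Omega|\nabla v|-\int_\Omega|\nabla u|\ge\lambda\int_\Omega u(v-u)\qquad\forall v\in H^1_0.\tag{1}$$

For $N=2$ the operator on the left governs the flow of a Bingham fluid in a pipe [8] [11]. As an application of his minimax principle for even functions, Szulkin proved that (1) has at least $k$ pairs of nontrivial solutions if $\lambda_k<\lambda<\lambda_{k+1}$ [13, Theorem 5.2]. We ask how much of the critical set $K$ this accounts for.

If $N=1$ or $k=1$, it accounts for all of it. One might therefore expect $K$ to be finite, at least on most domains. We show that for $N\ge2$, for **every** $\Omega$ and **all** sufficiently large $\lambda$,

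$$c_Nk\le\dim K\le k-1.\tag{2}$$

The dimension may be topological or Hausdorff, and the lower bound holds already on a single critical level (Theorem 5.1). Thus Szulkin's number $k$ gives the order of magnitude of the dimension of $K$.

For $N\ge3$ the lower bound comes from solutions with compact support, which can be moved independently of each other. For $N=3$ we find the one of least energy in closed form, and with it the best constant in an interpolation inequality. In the plane no nontrivial solution has compact support, and a different construction is needed. We let $u$ rise, in a thin layer along $\partial\Omega$, to a plateau which fills almost all of $\Omega$. The boundary layer cannot balance the source $\lambda u$ on so large a plateau. The balance is restored by radial wells, whose number is of order $\lambda$, and each well is free to move.

Szulkin's bound is the best one known to us for (1). Multiplicity results of the same kind for $-\Delta-\Delta_p$, $p>1$, are in [14]. For the $p$-Laplacian, eigenvalues missed by minimax schemes have been found on particular open sets [3] [4].

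The closest earlier work is that of Bellettini, Caselles and Novaga [2] on $-\operatorname{div}(Du/|Du|)=u$ in $\mathbb R^2$. They assemble piecewise constant solutions by constructing bounded vector fields on the plateaus, and we use the same principle. By Proposition 3.1, their compactly supported solutions have no counterpart once the Laplacian is added. Flat pieces and compact supports are also known to produce continua of solutions for degenerate or non-Lipschitz equations [6] [7] [10]. Our division into neutral cells is modelled on the screening of Coulomb systems, as in [12]. The upper bound in (2) is a homogeneous variant of the reduction in [1].

Section 1 collects three lemmas on vector fields, and Section 2 contains the upper bounds. Compactly supported solutions are treated in Section 3, the wells and the boundary layer in Section 4. The proof of (2) is completed in Section 5.

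## 1. PRELIMINARIES

We write $|\cdot|_p$ for the $L^p$ norm and $\|u\|=|\nabla u|_2$. Set

$$q(u,v)=\int(\nabla u\cdot\nabla v-\lambda uv),\qquad q(u)=q(u,u),\qquad j(u)=\int|\nabla u|,$$

so that $I=\frac12q+j$. Let $K_c=\{u\in K:I(u)=c\}$. An *$m$-cell* is a homeomorphic image of $[0,1]^m$. The open ball of radius $r$ about $x$ is $B(x,r)$, and $B_r=B(0,r)$.

1.1. LEMMA. — *Let $D$ be bounded and open, $0\le\mu\in L^\infty(D)$, $f\in L^2(D)$ and $w\in H^1(D)$. Then $w$ minimizes $\int_D(\frac12|\nabla v|^2+\mu|\nabla v|-fv)$ on $w+H^1_0(D)$ if and only if there is a vector field $z$ such that*

$$|z|\le\mu,\qquad z\cdot\nabla w=\mu|\nabla w|,\qquad-\operatorname{div}(\nabla w+z)=f\quad\text{in }D.\tag{3}$$

*If $(w_1,z_1)$ and $(w_2,z_2)$ satisfy the first two conditions, then $(z_1-z_2)\cdot\nabla(w_1-w_2)\ge0$ a.e.*

*Proof.* — The first two conditions say that $z(x)$ is a subgradient of $\mu(x)|\cdot|$ at $\nabla w(x)$. This gives the last assertion. The equivalence is the chain rule [9, Proposition I.5.7] for the continuous convex function $p\mapsto\int(\frac12|p|^2+\mu|p|)$ on $L^2(D,\mathbb R^N)$. □

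We call $(u,z)$ a *solution in $D$* if (3) holds with $w=u$, $\mu=1$ and $f=\lambda u$. By the lemma, $u\in H^1_0$ belongs to $K$ if and only if $(u,z)$ is a solution in $\Omega$ for some $z$. In particular, for $u\in K$ and $v\in H^1_0$,

$$|q(u,v)|\le j(v),\qquad q(u)=-j(u),\qquad I(u)=\tfrac12j(u).\tag{4}$$

Let $R=\sqrt\lambda$. The substitution $u\mapsto Ru(\cdot/R)$ transforms the problem into the one with $\lambda=1$ on $\Omega_R=R\Omega$, and it multiplies $I$ by $\lambda^{N/2}$.

Suppose $\lambda=1$ and $U=U(r)$ is radial. The field of a solution $(U,Z)$ may be averaged over the orthogonal group. So $U$ is the first component of a solution in a ball about $0$ if and only if

$$U'=-\beta(\zeta),\quad\text{where}\quad\zeta(r)=r^{1-N}\int_0^rs^{N-1}U\,ds,\quad\beta(t)=(|t|-1)^+\operatorname{sgn}t.\tag{5}$$

In that case we take $Z=-(\zeta-\beta(\zeta))x/r$.

1.2. LEMMA. — *Let $A$ be a bounded Lipschitz domain. Suppose $f\in L^\infty(\mathbb R^N)$ vanishes outside $A$ and $\int f=0$. Then $f=\operatorname{div}\xi$ in $\mathbb R^N$, where $\xi$ vanishes outside $A$ and $|\xi|_\infty\le C(A)|f|_\infty$. Moreover, $C(x+LA)=LC(A)$.*

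*Proof.* — Poincaré's inequality gives $|\int f\varphi|\le C(A)|f|_\infty\int_A|\nabla\varphi|$ for smooth $\varphi$. By the Hahn–Banach theorem the functional $\nabla\varphi\mapsto-\int f\varphi$ extends to $L^1(A,\mathbb R^N)$ with the same bound. Let $\xi$ represent the extension. □

1.3. LEMMA. — *Let $G\subset\mathbb R^2$ be bounded, open and connected, with $|G|=nL^2$, $n\in\mathbb N$. There are disjoint open squares $Q_1,\dots,Q_n$ of side $L$, each meeting $G$, and a field $\xi$ such that*

$$\operatorname{div}\xi=\sum_i1_{Q_i}-1_G,\qquad|\xi|\le C_0L,$$

*and $\xi=0$ at distance greater than $2L$ from $G$. The constant $C_0$ is absolute.*

*Proof.* — Consider the squares of a grid of mesh $L$ which meet $G$, and join two of them if they have a common side. This graph is connected. Choose a rooted spanning tree and list its vertices $P_1,\dots,P_M$ in depth-first order. Then the indices of a vertex and its descendants form an interval. Put

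$$t_i=|P_i\cap G|/L^2,\qquad e_i=\lfloor t_1+\dots+t_i\rfloor-\lfloor t_1+\dots+t_{i-1}\rfloor\in\{0,1\}.$$

Exactly $n$ of the $e_i$ equal $1$, and we select the corresponding squares.

For $i\ge2$ let $P_{i'}$ be the parent of $P_i$. Let $\tau_i$ be the sum of $e_l-t_l$ over $P_i$ and its descendants. As this is a sum over an interval, $|\tau_i|<1$. We have

$$\sum_ie_i1_{P_i}-1_G=\sum_{i\ge2}\tau_i(1_{P_i}-1_{P_{i'}})+\sum_i(t_i1_{P_i}-1_{P_i\cap G}).$$

Each term on the right is bounded by $1$, has integral zero, and is carried by one square or by two adjacent squares. No square is involved in more than five terms. Apply Lemma 1.2 to each term and add. □

## 2. UPPER BOUNDS

2.1. THEOREM. — *Suppose $\lambda_k\le\lambda<\lambda_{k+1}$. Then there is an odd, locally bi-Lipschitz homeomorphism of $K\setminus\{0\}$ onto a subset of $S^{k-1}$. In particular, $K$ has Hausdorff dimension at most $k-1$. If $\lambda_1<\lambda<\lambda_2$, there is exactly one pair of nontrivial critical points.*

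*Proof.* — Let $P$ be the orthogonal projection onto the span of the first $k$ eigenfunctions. If $u,v\in K$, then (4) gives $q(u)\le0$, $q(v)\le0$ and

$$q(u,v)^2\le j(u)j(v)=q(u)q(v).$$

Hence $q(w)\le0$ for every $w$ in the span of $u$ and $v$. Since

$$q(w)\ge(1-\lambda/\lambda_{k+1})\|w-Pw\|^2-(\lambda/\lambda_1)\|Pw\|^2,$$

such $w$ satisfy

$$\|w\|\le C\|Pw\|,\tag{6}$$

with $C$ independent of $u$ and $v$.

So $x(u)=Pu/\|Pu\|$ is defined and locally Lipschitz on $K\setminus\{0\}$. Put $\hat u=u/\|Pu\|$. By (6), $\|\hat u-\hat v\|\le C\|x(u)-x(v)\|$. By (4), $u=-j(\hat u)\hat u/q(\hat u)$. Thus $x$ is injective and its inverse is locally Lipschitz.

For $k=1$ this leaves room for one pair only, and one pair exists by [13, Theorem 5.2]. □

2.2. PROPOSITION. — *If $N=1$ and $\lambda_k<\lambda<\lambda_{k+1}$, there are exactly $k$ pairs of nontrivial critical points.*

*Proof.* — After scaling, $\lambda=1$ and $\Omega=(0,l)$ with $k\pi<l<(k+1)\pi$. With $\sigma=u'+z$ the problem becomes

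$$u'=\beta(\sigma),\qquad\sigma'=-u,\qquad u(0)=u(l)=0.$$

The quantity $u^2+\beta(\sigma)^2=h^2$ is constant, and $h>0$ if $u\ne0$. Up to sign, $u=h\sin x$ on $[0,\pi/2]$. Then $u=h$ on an interval of length $2/h$, during which $\sigma$ falls from $1$ to $-1$. After that $u$ descends symmetrically. So consecutive zeros are $\pi+2/h$ apart. The equation $l=i(\pi+2/h)$ has one solution $h>0$ for each $i=1,\dots,k$, and none for $i>k$. □

## 3. SOLUTIONS WITH COMPACT SUPPORT

3.1. PROPOSITION. — *If $N\le2$ and $u\in K$ has compact support in $\Omega$, then $u=0$.*

*Proof.* — For $s$ near $1$, $u_s=u(\cdot/s)\in H^1_0$. By (1), the function

$$s\mapsto\tfrac12s^{N-2}\|u\|^2+s^{N-1}j(u)-\lambda\int uu_s$$

has a minimum at $s=1$. Hence $\frac{N-2}2\|u\|^2+(N-1)j(u)=\frac N2\lambda|u|_2^2$. By (4), $\lambda|u|_2^2=\|u\|^2+j(u)$. It follows that $2\|u\|^2=(N-2)j(u)\le0$. □

3.2. PROPOSITION. — *Let $N\ge3$ and $\lambda=1$. There is a radial solution $(U,Z)$ in $\mathbb R^N$ such that $U\ge0$ is nonincreasing and its support is a ball $\overline B_\rho$, $0<\rho<\infty$. Moreover, $|Z(x)|\le(\rho/|x|)^{N-1}$ for $|x|\ge\rho$. With $\kappa=j(U)$, every compactly supported $v\in H^1(\mathbb R^N)$ satisfies*

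$$j(v)^2+\kappa\,q(v)\ge0.\tag{7}$$

*Proof.* — Fix $R_0$ such that $q$ takes negative values on $H^1_0(B_{R_0})$. For $R\ge R_0$ define

$$1/\kappa_R=\sup\{-q(v):v\in H^1_0(B_R),\ j(v)\le1\}.$$

If $j(v)\le1$ and $q(v)<0$, the inequalities of Hölder and Sobolev give

$$\|v\|<|v|_2\le Cj(v)^{2/N}\|v\|^{1-2/N}\le C\|v\|^{1-2/N}.$$

So maximizing sequences are bounded, and the supremum is attained by weak lower semicontinuity of $q$ and $j$. By Schwarz symmetrization there is a nonnegative, radial, nonincreasing maximizer. Let $U$ be its positive multiple with $j(U)=\kappa_R$.

The function $j^2+\kappa_Rq$ is nonnegative on $H^1_0(B_R)$ and vanishes at $U$. Evaluate it at $U+t(v-U)$, use the convexity of $j$, divide by $t$ and let $t\downarrow0$. This gives (1) in $B_R$, so $U$ satisfies (5).

Now $\kappa_R\le\kappa_{R_0}$, and therefore

$$0\le\zeta(r)\le Cr^{2-N}|U|_{N/(N-1)}\le C'\kappa_{R_0}r^{2-N}.$$

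Thus $\zeta<1$ for $r>r_0$, where $r_0\ge R_0$ does not depend on $R$. If $R>r_0$, then $U'=0$ on $(r_0,R)$, and so $U=0$ there. It follows that $\kappa_R=\kappa_{r_0}$ for all $R>r_0$, which is (7).

Fix one such $R$ and extend $U$ by zero. Then (5) holds for all $r>0$. Outside the support of $U$ we have $\zeta=\zeta(\rho)(\rho/r)^{N-1}$, with $\zeta(\rho)\le1$. □

The field $Z$ does not have compact support, so translates of $U$ cannot be added at will. We therefore group them in pairs of opposite sign.

3.3. LEMMA. — *Let $N\ge3$ and $\lambda=1$. There is an $L>16\rho$ with the following property. Let $Q=(-L/2,L/2)^N$, $p^\pm=(\pm L/4,0,\dots,0)$ and $|x^\pm-p^\pm|\le L/16$. Then*

$$u=U(\cdot-x^+)-U(\cdot-x^-)$$

*is the first component of a solution $(u,z)$ in $\mathbb R^N$ with $z=0$ outside $Q$.*

*Proof.* — Choose $\chi^\pm\in C_0^\infty(B(p^\pm,L/4))$ with $0\le\chi^\pm\le1$, $|\nabla\chi^\pm|\le C/L$ and $\chi^\pm=1$ on $B^\pm=B(p^\pm,L/8)$. Put $Z^\pm=Z(\cdot-x^\pm)$ and $z_1=\chi^+Z^+-\chi^-Z^-$. Then

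$$f:=\operatorname{div}(\nabla u+z_1)+u=\nabla\chi^+\cdot Z^+-\nabla\chi^-\cdot Z^-.$$

This function vanishes outside $A=Q\setminus(\overline{B^+}\cup\overline{B^-})$. Also $|f|\le CL^{-N}$ and $\int f=\int u=0$. Take $\xi$ from Lemma 1.2 and set $z=z_1-\xi$.

On $B^\pm$ we have $z=\pm Z^\pm$. On $A$ we have $\nabla u=0$ and $|z|\le CL^{1-N}$, which is at most $1$ for large $L$. □

3.4. THEOREM. — *Let $N\ge3$ and $\lambda>0$. Let $\kappa,\rho,L$ be the above constants, which depend only on $N$, and put $e=\frac12\kappa\lambda^{-N/2}$.*

*i) Every nontrivial $u\in K$ satisfies $I(u)\ge e$.*

*ii) If $\Omega$ contains a ball of radius greater than $\rho\lambda^{-1/2}$, then $K_e$ contains an $N$-cell.*

*iii) If $\Omega$ contains $n$ disjoint open cubes of side $L\lambda^{-1/2}$, then $K_{2ne}$ contains a $2Nn$-cell.*

*Proof.* — We may assume $\lambda=1$. By (4) and (7), $j(u)^2\ge\kappa j(u)$, and i) follows. For ii) take the translates of $U$.

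For iii) place a solution from Lemma 3.3 in each cube, and add both the functions and the fields. The sum lies in $K_{2ne}$ by (4). It depends continuously and injectively on the $2n$ centres, which range over a product of closed balls. □

3.5. PROPOSITION. — *If $N=3$, then*

$$\rho=\sqrt3+\frac{4\pi}3,\qquad\kappa=20\sqrt3\,\pi+\frac{64\pi^2}3.$$

*The function $U$ equals $\sqrt3$ on $[0,\sqrt3]$ and $2(1-\cos(\rho-r))/r$ on $[\sqrt3,\rho]$. Every compactly supported $v\in H^1(\mathbb R^3)$ satisfies*

$$|v|_2^3\le\frac{9\sqrt3}{8\pi(15\sqrt3+16\pi)}\,|\nabla v|_2\,|\nabla v|_1^2,\tag{8}$$

*with equality for $v=U$.*

*Proof.* — Since $U\in L^6$, $\zeta(r)\to0$ as $r\to0$. So $U$ is constant up to the first point $a$ where $\zeta=1$, and its value there is $3/a$. Put $\theta=\min\{\zeta,1\}$, $y=\zeta-\theta=-U'$, $W=rU-2$ and

$$E=(rU-2\theta)^2+(U-ry)^2+2(1-\theta^2).$$

Recall that $r\zeta'=rU-2\zeta$. On $\{\zeta>1\}$ we have $W''+W=0$ and $E=W^2+W'^2$, so $E'=0$. Almost everywhere on $\{\zeta\le1\}$ we have $E'=-2r\zeta'^2$. At the edge of the support, $U(\rho)=0$ and $\zeta(\rho)=1$. Therefore

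$$A^2:=1+9/a^2=E(a)\ge E(\rho)=4.$$

Since $\zeta'(a)=1/a>0$, we have $y>0$ immediately to the right of $a$. As long as this lasts, $W=A\sin(r-a+\gamma)$ with $A\sin\gamma=1$ and $0<\gamma<\pi/2$.

The function $r^2y=2+W-rW'$ has derivative $rW$, so it is positive up to the first zero of $W$. It remains positive while $W$ decreases from $0$ towards $-2$. Thus the formula for $W$ holds until $W=-2$, that is, until $r=\rho$. There $W'=U-ry=0$. Hence $A=2$, $a=\sqrt3$, $\gamma=\pi/6$ and $\rho-a=4\pi/3$. The value of $\kappa=8\pi\int_0^\rho rU\,dr$ follows.

Finally, apply (7) to $v(\cdot/s)$. This gives $j(v)^2\ge\kappa(s^{-1}|v|_2^2-s^{-3}\|v\|^2)$. Maximizing over $s$ yields (8), whose constant is $3\sqrt3/(2\kappa)$. For $v=U$ equality holds already at $s=1$. □

The extremals of Nash's inequality have compact support as well [5].

## 4. WELLS AND BOUNDARY LAYERS IN THE PLANE

In this section $N=2$ and $\lambda=1$. By Proposition 3.1 a localized profile cannot stand on the level zero. It can stand on a plateau of the opposite sign.

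4.1. LEMMA. — *There are positive continuous functions $b,h,L$ of a parameter $a\ge a_0$, with $b<L/8$, $L\ge1$, $hL\le1/6$ and*

$$L\to\infty,\qquad hL\to0\qquad\text{as }a\to\infty.\tag{9}$$

*For each $a\ge a_0$ there is a radial solution $(U,Z)$ in $B_L$ such that $V=U+h$ vanishes for $r\ge b$, and*

$$\int V\,dx=hL^2,\qquad|Z|\le2hL\quad\text{for }L/8\le r\le L.\tag{10}$$

*Proof.* — For $r\ge a$ solve the linear system

$$U'=-y,\qquad y'=U-\frac{1+y}r,\qquad U(a)=\frac2a,\qquad y(a)=0.$$

As $a\to\infty$, the functions $aU(a+s)$ and $ay(a+s)$ converge in $C^1[0,4]$ to $1+\cos s$ and $\sin s$. So for large $a$ the first zero $b>a$ of $y$ is simple and depends continuously on $a$. Moreover $y>0$ on $(a,b)$, $b-a\to\pi$ and $bU(b)\to0$.

The function $F=\frac12r^2(U^2+y^2)-r(1+y)U$ satisfies $F(a)=0$ and $F'=ry^2$. Hence

$$bU(b)\,(bU(b)-2)=2F(b)>0.$$

It follows that $h=-U(b)$ is positive for large $a$, and $hb\to0$.

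Set $U=2/a$ on $[0,a]$ and $U=-h$ for $r\ge b$. Define $L$ by $hL^2=2\pi b+\pi hb^2$. Then $hL\to0$ and $L/b\to\infty$, so all the conditions on $b,h,L$ hold if $a_0$ is large.

The function $\zeta$ of (5) equals $r/a$ on $[0,a]$ and $1+y$ on $[a,b]$. For $r\ge b$,

$$\zeta(r)=h\Big(\frac{L^2}{2\pi r}-\frac r2\Big).$$

On $[b,L]$ it decreases from $1$ and stays above $-hL/2$. So (5) holds on $(0,L)$, and the bound on $Z$ follows. Finally, $\int V=2\pi b\zeta(b)+\pi hb^2=hL^2$. □

The next result says that one well cancels the source on a square of side $L$, wherever it is placed near the centre.

4.2. PROPOSITION. — *There is an absolute constant $\varepsilon_0\in(0,1)$ with the following property. Let $a\ge a_0$ and $hL\le\varepsilon_0$. Let $Q_1,\dots,Q_n\subset\Omega_R$ be disjoint open squares of side $L$ with centres $p_i$. Suppose $w\in H^1_0(\Omega_R)$ and $z_0$ satisfy $|z_0|\le1$, $z_0\cdot\nabla w=|\nabla w|$ and*

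$$-\operatorname{div}(\nabla w+z_0)=w-h\sum_i1_{Q_i}\quad\text{in }\Omega_R.\tag{11}$$

*Suppose also that $w=h$ and $|z_0|\le\varepsilon_0$ on every $Q_i$. Then the functions*

$$u=w-\sum_iV(\cdot-x_i),\qquad|x_i-p_i|\le L/8,$$

*form a $2n$-cell contained in a single set $K_c$.*

*Proof.* — Write $V_i=V(\cdot-x_i)$, $Z_i=Z(\cdot-x_i)$ and $D_i=B(p_i,L/4)$. Then $\operatorname{supp}V_i\subset D_i$, and $L/8\le|x-x_i|<L$ on $Q_i\setminus D_i$. Choose $\chi_i\in C_0^\infty(Q_i)$ with $0\le\chi_i\le1$, $\chi_i=1$ on $D_i$ and $|\nabla\chi_i|\le C/L$. Put

$$z_1=z_0-\sum_i\chi_i(Z_i+z_0).$$

By (11), $\operatorname{div}(\nabla u+z_1)+u=\sum f_i$, where

$$f_i=h1_{Q_i}-V_i-\operatorname{div}\big(\chi_i(\nabla V_i+Z_i+z_0)\big).$$

This formula and (10) show that $f_i$ has integral zero. In $Q_i$ we have $\operatorname{div}z_0=0$ and $\operatorname{div}(\nabla V_i+Z_i)=h-V_i$. Therefore

$$f_i=h(1_{Q_i}-\chi_i)-\nabla\chi_i\cdot(Z_i+z_0).$$

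So $f_i$ vanishes outside $A_i=Q_i\setminus\overline D_i$, and $|f_i|\le C\varepsilon_0/L$. By Lemma 1.2, $f_i=\operatorname{div}\xi_i$, where $\xi_i=0$ outside $A_i$ and $|\xi_i|\le C\varepsilon_0$.

Let $z=z_1-\sum\xi_i$. Then $-\operatorname{div}(\nabla u+z)=u$ in $\Omega_R$. Outside the squares, $(u,z)=(w,z_0)$. On $D_i$, $(u,z)=(-U(\cdot-x_i),-Z_i)$. On $A_i$, $\nabla u=0$ and $|z|\le C\varepsilon_0$, with $C$ absolute. Hence $u\in K$ if $\varepsilon_0$ is small.

By (4), $2I(u)=j(w)+nj(V)$, which does not depend on the $x_i$. The map $(x_1,\dots,x_n)\mapsto u$ is continuous and injective. □

It remains to produce $w$. Let $d(x)$ be the distance from $x\in\Omega_R$ to $\partial\Omega_R$. On a collar of fixed width and for large $R$, the function $d$ is smooth, $\Delta d=O(1/R)$, and the Jacobian of the normal coordinates is $1+O(1/R)$. Since $\pi^2/4>2$, integration along the normals gives, for large $R$,

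$$\|v\|^2\ge2|v|_2^2\qquad\text{if }v\in H^1_0(\Omega_R)\text{ and }v=0\text{ on }\{d\ge2\}.\tag{12}$$

On a plateau the field $z$ is not unique, and we need a choice which becomes small away from the boundary. We obtain it by solving a problem with a weight $\mu\le1$, and showing that the solution is constant wherever $\mu<1$.

4.3. PROPOSITION. — *Let $H\subset(0,1/6]$ be compact and $\delta>0$. If $R$ is sufficiently large, the following holds for every $h\in H$. Put $T=\pi/2+1/h$ and $S=\{x\in\Omega_R:d(x)<T\}$. There are $w_h\in H^1_0(\Omega_R)$ and a field $z$ on $S$ such that*

*i) $(w_h,z)$ is a solution in $S$, $0\le w_h\le h$, and $w_h=h$ on $\{d\ge2\}$;*

*ii) $|z|\le h(T-d)+\delta$ in $S$;*

*iii) the map $h\mapsto w_h$ is continuous from $H$ to $H^1_0(\Omega_R)$.*

*Proof.* — Let $\mu=\min\{1,h(T-d)+\delta\}$. For $0<\eta<\frac12\min H$ define $s_\pm=\arccos\big(\pm\eta/(h\pm\eta)\big)$ and

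$$\phi_\pm(s)=(h\pm\eta)\cos\big((s_\pm-s)^+\big)\mp\eta,\qquad\theta_\pm(s)=1-(h\pm\eta)(s-s_\pm)^+.$$

The function $\phi_\pm$ increases from $0$ to $h$ on $[0,s_\pm]$ and equals $h$ afterwards. Since $\phi_\pm'^2=(h-\phi_\pm)(h+\phi_\pm\pm2\eta)$, we have $\phi_-\le\phi_+$.

As $\eta\to0$, $s_\pm\to\pi/2$ and $\theta_\pm(s)\to\min\{1,h(T-s)\}$, uniformly for $h\in H$ and $0\le s\le T$. Fix $\eta$ so small that $s_+<s_-<2$ and $|\theta_\pm(d)|\le\mu$. In particular, $\mu=1$ on $\{d\le s_-\}$.

The pairs $w_\pm=\phi_\pm(d)$, $z_\pm=\theta_\pm(d)\nabla d$ satisfy the first two conditions in (3). The Lipschitz functions $\sigma_\pm=\phi_\pm'+\theta_\pm$ satisfy $-\sigma_\pm'=\phi_\pm\pm\eta$ and $|\sigma_\pm|\le2$. If $R$ is so large that $2|\Delta d|\le\eta$ in $S$, then

$$-\operatorname{div}(\nabla w_++z_+)\ge w_+,\qquad-\operatorname{div}(\nabla w_-+z_-)\le w_-.\tag{13}$$

Let $M=\{f\in L^2(S):w_-\le f\le w_+\}$. For $f\in M$, let $\mathcal Af$ be the minimizer in Lemma 1.1 over $w_++H^1_0(S)=w_-+H^1_0(S)$. Subtract the first inequality in (13) from the equation for $\mathcal Af$, and test with $(\mathcal Af-w_+)^+$. The monotonicity in Lemma 1.1 gives $\mathcal Af\le w_+$. In the same way $\mathcal Af\ge w_-$. So $\mathcal A$ maps $M$ into itself, and $\mathcal Af=h$ where $d\ge s_-$.

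If $v=\mathcal Af_1-\mathcal Af_2$, monotonicity and (12) give

$$2|v|_2^2\le\|v\|^2\le|f_1-f_2|_2|v|_2.$$

Thus $\mathcal A$ is a contraction. Let $w_h$ be its fixed point, extended by $h$, and let $z$ be a corresponding field. Since $\nabla w_h=0$ wherever $\mu<1$, i) and ii) hold.

To prove iii), let $v\in H^1_0(\Omega_R)$ equal $h$ on $\{d\ge2\}$. Testing the equation with $v-w_h$ and using (12), we obtain

$$I(v)-I(w_h)\ge\tfrac12q(v-w_h)\ge\tfrac14\|v-w_h\|^2.\tag{14}$$

Since $I(w_h)\ge-\frac12h^2|\Omega_R|$, the choice $v=h\min\{d/2,1\}$ shows that the $w_h$ are bounded in $H^1_0$ for fixed $R$. Now use (14) with $v=(h/h')w_{h'}$, and add the same inequality with $h$ and $h'$ interchanged. This gives $\|(h/h')w_{h'}-w_h\|^2\le C|h-h'|$. □

## 5. THE DIMENSION OF THE CRITICAL SET

5.1. THEOREM. — *For every $N\ge2$ there is a constant $c_N>0$ with the following property. Let $\Omega\subset\mathbb R^N$ be a bounded domain with smooth boundary. There is a $\Lambda=\Lambda(\Omega)$ such that, if $\lambda\ge\Lambda$ and $\lambda_k\le\lambda<\lambda_{k+1}$, then some $K_c$ contains a cell of dimension at least $c_Nk$. Consequently (2) holds, both for the topological and for the Hausdorff dimension.*

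*Proof.* — The topological dimension does not exceed the Hausdorff dimension, so the last assertion follows from the first and Theorem 2.1. By Weyl's law, $k\sim(2\pi)^{-N}|B_1||\Omega|\lambda^{N/2}$. It therefore suffices to find a cell of dimension at least $c|\Omega|\lambda^{N/2}$, with $c$ depending only on $N$.

If $N\ge3$, then $\Omega$ contains $(1+o(1))|\Omega|\lambda^{N/2}L^{-N}$ disjoint cubes of side $L\lambda^{-1/2}$, and Theorem 3.4 applies.

Let $N=2$. We work in $\Omega_R$ with $\lambda=1$ and verify the hypotheses of Proposition 4.2.

*Step 1: choice of constants.* By (9) there are absolute constants $a_2>a_1\ge a_0$ such that $L(a_2)>L(a_1)$ and

$$(3+C_0)hL\le\varepsilon_0/2\qquad\text{for }a_1\le a\le a_2.\tag{15}$$

Let $H=h([a_1,a_2])$ and $L^*=\max_{[a_1,a_2]}L$. Put $G_t=\{d>t\}$ and $\Gamma_t=\{d=t\}$.

Let $R$ be large, $h\in H$, $T=\pi/2+1/h$ and $|t-T|\le1$. Then $G_t$ is connected, $|G_t|=R^2|\Omega|+O(R)$, and $\Gamma_t$ has length $R|\partial\Omega|+O(1)$. Moreover, for each smooth $\varphi$ there is a number $\bar\varphi$, independent of $t$, such that

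$$\int_{\Gamma_t}|\varphi-\bar\varphi|\le C_\Omega\int_{G_{T-1}}|\nabla\varphi|,\tag{16}$$

where $C_\Omega$ depends only on $\Omega$. Indeed, for $t=T-1$ this is the Poincaré trace inequality in $W^{1,1}$. It is invariant under dilations, and the domains $R^{-1}G_{T-1}$ are uniformly bi-Lipschitz images of $\Omega$. The other values of $t$ follow by integration along the normals.

Fix $\delta>0$ such that

$$(1+3C_\Omega)\delta\le\varepsilon_0/2,\qquad2\delta\le\min H.\tag{17}$$

For large $R$ and $a\in[a_1,a_2]$, let $w=w_{h(a)}$ and $z$ be given by Proposition 4.3.

*Step 2: choice of the height of the plateau.* We claim that there is a function $g$ on $\Gamma_T$, with $|g|\le\delta$, such that

$$\int_S\big((\nabla w+z)\cdot\nabla\varphi-w\varphi\big)=\int_{\Gamma_T}g\varphi\qquad\forall\varphi\in H^1_0(\Omega_R).\tag{18}$$

Let $\varphi\in C_0^\infty(\Omega_R)$. Since $(w,z)$ is a solution in $S$, the left side is unchanged if $\varphi$ is multiplied by $(d-T+s)^+/s$, with $s>0$ small. Letting $s\to0$ and using ii) of Proposition 4.3, we see that its modulus is at most $\delta\int_{\Gamma_T}|\varphi|$. The claim follows by duality and density.

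Define

$$\nu(a)=\frac1{hL^2}\Big(h|G_T|-\int_{\Gamma_T}g\Big)=\frac{R^2|\Omega|+O(R)}{L(a)^2}.$$

Taking $\varphi=w$ in (18) gives $\nu(a)=-(q(w)+j(w))/(hL)^2$. So $\nu$ is continuous, by iii) of Proposition 4.3. Also $\nu(a_1)-\nu(a_2)\to\infty$ as $R\to\infty$. Hence for every large $R$ we can fix $a\in[a_1,a_2]$ such that $n=\nu(a)$ is an integer. It satisfies

$$2n\ge R^2|\Omega|/(L^*)^2.\tag{19}$$

*Step 3: the field on the plateau.* The numbers $nL^2$ and $|G_T|$ differ by at most $\delta/h$ times the length of $\Gamma_T$. So there is a $T'$ with $|G_{T'}|=nL^2$ and $|T'-T|\le2\delta/h\le1$. The functional

$$\ell(\varphi)=h\int_{G_T}\varphi-h\int_{G_{T'}}\varphi-\int_{\Gamma_T}g\varphi$$

vanishes on constants, by the choice of $n$. By (16) and the coarea formula,

$$|\ell(\varphi)|\le(h|T'-T|+\delta)\,C_\Omega\int_{G_{T-1}}|\nabla\varphi|\le3\delta C_\Omega\int_{G_{T-1}}|\nabla\varphi|.$$

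As in Lemma 1.2, $\ell(\varphi)=\int\xi_1\cdot\nabla\varphi$, where $|\xi_1|\le3\delta C_\Omega$ and $\xi_1=0$ outside $G_{T-1}$.

Apply Lemma 1.3 to $G_{T'}$. This gives squares $Q_1,\dots,Q_n$ and a field $\xi_2$. Set

$$z_0=z1_S+\xi_1+h\xi_2.$$

For $\varphi\in C_0^\infty(\Omega_R)$, (18) gives

$$\begin{aligned}\int(\nabla w+z_0)\cdot\nabla\varphi&=\int_Sw\varphi+\int_{\Gamma_T}g\varphi+\ell(\varphi)+h\int_{G_{T'}}\varphi-h\sum_i\int_{Q_i}\varphi\\&=\int_{\Omega_R}w\varphi-h\sum_i\int_{Q_i}\varphi.\end{aligned}$$

This is (11).

The squares and the supports of $\xi_1$ and $\xi_2$ lie in $\{d\ge T-3L\}$. Since $hL\le1/6$ and $h\le1/6$, we have $T-3L>2$. So $w=h$ on this set. On the same set, by (15), (17) and ii) of Proposition 4.3,

$$|z_0|\le3hL+\delta+3\delta C_\Omega+C_0hL\le\varepsilon_0.$$

Elsewhere $z_0=z$. Thus $|z_0|\le1$ and $z_0\cdot\nabla w=|\nabla w|$ throughout $\Omega_R$.

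Proposition 4.2 now yields a $2n$-cell in one critical level. By (19), its dimension is at least $|\Omega|R^2/(L^*)^2$. Since $L^*$ is absolute and $R^2$ is the original parameter $\lambda$, the proof is complete. □

5.2. REMARK. — We have not tried to optimize $c_N$, and we do not know whether $\dim K/k$ has a limit as $\lambda\to\infty$. Nor do we claim that the level $c$ in Theorem 5.1 is one of the minimax values of [13].
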